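# Spatially varying coefficient models with an unknown error variogram: a sharp condition for the independent-error rate of the slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bivariate splines over triangulations estimate spatially varying coefficients with $\ell+1$ bounded derivatives at the squared $L^2$ rate $n^{-\alpha}$, $\alpha=(\ell+1)/(\ell+2)$, when the errors are independent. We determine when this rate survives spatial dependence on a fixed domain. The errors may contain a random field that is independent of the design, has stationary increments, and has an unknown variogram bounded by a gauge $\omega$. No mixing condition is imposed. The design is random, with a location density bounded above and below and with bounded, locally noncollinear covariates, but it need not be smooth. We prove that the slope functions can be estimated at the rate $n^{-\alpha}$, uniformly over such models, if and only if $\omega(t)=O(|\log t|^{-\alpha})$ as $t\to0$. The condition is necessary even for stationary Gaussian errors. For $\omega(t)\asymp|\log t|^{-a}$, the minimax risk has exact order $n^{-\min(a,\alpha)}$. These rates are attained by a spline estimator that uses no information about the variogram. On the same logarithmic classes, least-squares splines have at best a logarithmic worst-case rate.

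**KEYWORDS** balancing weights, bivariate splines, infill asymptotics, minimax rate, spatial dependence, triangulation

## 1 | INTRODUCTION

Regression errors collected over a geographic region are seldom independent. When more locations are sampled from the same region, their correlation does not die out, and a method has to work with one realization of an unknown random field. We study this problem in the spatially varying coefficient model (SVCM)

$$Y_i=\mathbf X_i^\top\boldsymbol\beta(\mathbf U_i)+\epsilon_i=\sum_{k=0}^pX_{ik}\beta_k(\mathbf U_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_{i0}\equiv1$ and the locations $\mathbf U_i$ lie in a fixed domain $\Omega\subset\mathbb R^2$. We call $\beta_1,\dots,\beta_p$ the slope functions.

Mu, Wang, and Wang (2018) fitted (1) by least squares, using bivariate splines over a triangulation $\Delta$ (BST). For independent and identically distributed (i.i.d.) errors, their Theorem 1 bounds the $L^2$ error of each coefficient by

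$$O_P\Big(|\Delta|^{\ell+1}+\frac1{\sqrt n\,|\Delta|}\Big).\tag{2}$$

They left dependent errors as an open problem. Later theory for splines on triangulations covers autoregressive responses (Mu, Wang, & Wang, 2020), penalization (Huang & Su, 2021), and quantiles (Kim, Wang, & Wang, 2025).

Several lines of work treat dependence in related models. Kurisu and Matsuda (2024) obtained optimal rates for series estimators on increasing domains. Yang (2001) showed that long-range dependence need not slow random-design regression. His errors are independent of all the regressors, which fails for a field evaluated at the $\mathbf U_i$. For constant slopes on a fixed domain, Gilbert, Ogburn, and Datta (2024) proved that generalized least squares is consistent when the spatial effect is continuous and the covariates have nonspatial variation. Bolin and Wallin (2024) and Datta and Stein (2025) studied consistency without such variation, and Huang (2026) derived minimax rates in a spectral model with known spectra.

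The closest rate result that we know for a varying slope is due to Gao and Han (2020). They considered a binary covariate, a baseline with Hölder exponent $\nu$, and a slope with exponent $s\in[\nu,1]$. In the plane, their rate agrees with the usual nonparametric rate, up to logarithms, only when $\nu\ge s/(s+1)$. Thus, absorbing the error field into a Hölder intercept requires a power-law modulus of continuity with a sufficiently large exponent.

In this paper, we show that a logarithmic modulus suffices for the slopes when the field is independent of the design and has stationary increments, and we identify the exact exponent. Under (2)'s assumptions on the design distribution, the BST estimator cannot achieve this, so we modify its weights. Choosing linear weights to control a worst-case imbalance is an established idea (Athey, Imbens, & Wager, 2018; Donoho, 1994). So is bounding the optimum by infeasible inverse-covariance weights (Javanmard & Montanari, 2014). Our lower bound uses the soft-covering argument of information theory (Han & Verdú, 1993; Wyner, 1975). The new ingredients are a spline estimator balanced against all plane waves up to exponentially high frequencies, and a construction showing that higher frequencies can hide a change of slope.

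Section 2 defines the estimators. Section 3 states the upper and lower bounds. Section 4 quantifies the effect of dependence on least-squares and penalized splines, and Section 5 discusses limitations. All proofs are in the Supporting Information.

## 2 | TRIANGULATIONS AND BALANCED SPLINE ESTIMATORS

### 2.1 | Triangulations

Let $\Omega$ be a bounded, connected polygonal domain with Lipschitz boundary and area $|\Omega|$. Holes are allowed. Let $\Delta$ be a triangulation of $\Omega$ with $K$ triangles and longest edge $|\Delta|$. The space $S=S_d^r(\Delta)$ consists of the $C^r$ functions that are polynomials of degree at most $d$ on each triangle. We give it the $L^2(\Omega)$ norm $\|\cdot\|$, and we write $|\cdot|$ for Euclidean norms.

### 2.2 | Bivariate spline estimators

For $\mathbf s=(s_0,\dots,s_p)^\top$, put $\mathbb X\mathbf s=\{\mathbf X_i^\top\mathbf s(\mathbf U_i)\}_{i=1}^n$. The bivariate penalized spline (BPST) estimator minimizes

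$$|\mathbf Y-\mathbb X\mathbf s|^2+\sum_{j=0}^p\lambda_j\mathcal E(s_j),\qquad\mathbf s\in S^{p+1},\tag{3}$$

where $\mathcal E(s)$ is the integral of the squared Frobenius norm of the Hessian of $s$. The BST estimator is the case $\lambda_0=\dots=\lambda_p=0$.

For a linear map $W:\mathbb R^n\to S$, let $\|W\|$ and $\|W\|_F$ be its operator and Frobenius norms. We extend $W$ linearly to complex vectors. Define

$$\mathcal W_k=\{W:\ W\mathbb X\mathbf s=s_k\ \text{ for all }\mathbf s\in S^{p+1}\}.$$

When $\mathbb X$ is injective on $S^{p+1}$, the BST estimator of $\beta_k$ is $W^{\rm LS}\mathbf Y$. By the Gauss–Markov theorem, $W^{\rm LS}$ minimizes both norms over $\mathcal W_k$.

### 2.3 | Balanced spline estimators

Fix $k\ge1$ and an integer $J\ge1$. For $\xi\in\mathbb R^2$, let

$$\mathbf z_\xi=\{\exp(\mathrm i\xi^\top\mathbf U_i)\}_{i=1}^n,\qquad q(\xi)=\min(1,|\xi|^2|\Delta|^2)\{K+\log(2+|\xi|)\}.$$

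Let $\widehat W$ minimize

$$\mathcal J(W)=\frac{\|W\|_F^2}{K}+\|W\|^2+\sup_{0<|\xi|\le2^J}\frac{\|W\mathbf z_\xi\|^2}{q(\xi)}\tag{4}$$

over $\mathcal W_k$. The *balanced spline estimator* is $\hat\beta_k=\widehat W\mathbf Y$. We set it to zero if $\mathcal W_k$ is empty.

Every $W\in\mathcal W_k$ annihilates constant vectors, so $\mathcal J(W)$ is finite. The criterion is strictly convex and coercive, so the minimizer exists and is unique. It depends only on $S$, $J$, and the observed design $\mathcal D=\{(\mathbf U_i,\mathbf X_i)\}_{i=1}^n$. Deleting the last term of (4) gives back the BST estimator.

## 3 | ASYMPTOTIC RESULTS

A *gauge* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ for which $\omega(t)/t^2$ is nonincreasing. Examples are $t^{2\nu}$ with $0<\nu\le1$, and

$$\omega_a(t)=\{\log(e^a+1/t)\}^{-a},\qquad a>0.$$

We use the following conditions.

- **(A1)** The pairs $(\mathbf U_i,\mathbf X_i)$ are i.i.d., and the density $f$ of $\mathbf U_i$ satisfies $\kappa^{-1}\le f\le\kappa$ on $\Omega$.
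- **(A2)** $|X_{ij}|\le\kappa$ for all $j$, and $\Sigma(\mathbf u)=E(\mathbf X_i\mathbf X_i^\top\mid\mathbf U_i=\mathbf u)\succeq\kappa^{-1}I$ on $\Omega$.
- **(A3)** For an integer $\ell\ge1$, each $\beta_j$ and its weak derivatives up to order $\ell+1$ are bounded by $L$.
- **(A4)** The triangulation is nonrandom, each triangle has inradius at least $|\Delta|/\pi_0$, and $d\ge\max(\ell,3r+2)$.
- **(A5)** $\epsilon_i=Z(\mathbf U_i)+e_i$, where $E(\mathbf e\mathbf e^\top\mid\mathcal D)\preceq\sigma^2I$. The measurable random field $Z$ on $\mathbb R^2$ is independent of $\mathcal D$. For a continuous function $\gamma$ and a gauge $\omega$,
$$E\{Z(\mathbf u+\mathbf v)-Z(\mathbf u)\}^2=\gamma(\mathbf v)\le\omega(|\mathbf v|)\quad\text{for all }\mathbf u,\mathbf v.$$

Conditions (A1)–(A4) correspond to (C1)–(C3) and (C6) of Mu et al. (2018), with a degree that guarantees full approximation order made explicit. Their empirical conditions (C4) and (C5) are not assumed. As is standard (Huang, 2003), a bound on the growth of $K$ takes their place. Neither $f$ nor $E(\mathbf X_i\mid\mathbf U_i=\mathbf u)$ needs to be continuous.

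Condition (A5) replaces independence, which is the special case with $Z=0$ and i.i.d. $e_i$. It restricts only second moments, and it allows anisotropy, singular spectra, and correlations that never decay. The intercept is not identifiable under (A5), because a constant can be moved between $\beta_0$ and $Z$. We therefore consider the slopes.

**Theorem 1.** *Suppose that (A1)–(A5) hold and $1\le k\le p$. Put*

$$D_n=\frac{\omega(|\Delta|)}{n|\Delta|^2}+\frac1n\sum_{j=1}^J\omega(2^{-j})+\omega(2^{-J}).$$

*There is an event $\mathcal A$, determined by the design, such that $P(\mathcal A^c)\le CK\exp(-cn/K)$ and*

$$E\big[1_{\mathcal A}\|\hat\beta_k-\beta_k\|^2\big]\le C\Big\{L^2|\Delta|^{2\ell+2}+\frac{\sigma^2}{n|\Delta|^2}+D_n\Big\}.\tag{5}$$

*If $\hat\beta_k^{\,0}$ is the same estimator computed from the responses $Y_i-Z(\mathbf U_i)$, then*

$$E\big[1_{\mathcal A}\|\hat\beta_k-\hat\beta_k^{\,0}\|^2\big]\le CD_n.\tag{6}$$

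*The constants $c,C>0$ depend only on $\Omega,p,d,\kappa$, and $\pi_0$.*

Write $\alpha=(\ell+1)/(\ell+2)$, and take $K\asymp n^{1/(\ell+2)}$ and $J=n$. If $\omega(t)=O(|\log t|^{-\alpha})$, Theorem 1 gives $\|\hat\beta_k-\beta_k\|^2=O_P(n^{-\alpha})$, the best rate available from (2). If $\omega(t)=o(|\log t|^{-\alpha})$, then (6) shows that the effect of the field is of smaller order than this rate. This covers every Matérn and fractional Brownian field, and for these $J=\lceil\log^2n\rceil$ suffices.

We next give lower bounds. Fix $\ell\ge1$, $L,\sigma>0$, $1\le k\le p$, and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large constant depending only on $\Omega$. Define

$$\mathcal R_n(\omega)=\inf_{\tilde\beta_k}\ \sup\ E\|\tilde\beta_k-\beta_k\|^2.$$

The infimum is over all estimators, and the supremum is over all models satisfying (A1)–(A3) and (A5). Call such a model *Gaussian* if $Z$ is a centered stationary Gaussian field and the $e_i$ are i.i.d. $N(0,\sigma^2)$, independent of $(Z,\mathcal D)$. Let $\mathcal R_n^G(\omega)$ be the minimax risk over Gaussian models.

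**Theorem 2.** *There are $c,C>0$ such that, for all large $n$ and every gauge $\omega$,*

$$\mathcal R_n(\omega)\ge c\big[n^{-\alpha}+\min\{\omega(2^{-Cn}),1\}\big],\qquad\mathcal R_n^G(\omega)\ge c\big[n^{-\alpha}+\min\{\omega(2^{-Cn}),n^{-1/2}\}\big].$$

Together, the two theorems characterize the gauges that preserve the independent-error rate.

**Corollary 1.** *In the setting of Theorem 2, the following are equivalent for every gauge $\omega$:*

1. $\omega(t)=O(|\log t|^{-\alpha})$ *as* $t\to0$;
2. $\mathcal R_n(\omega)=O(n^{-\alpha})$;
3. $\mathcal R_n^G(\omega)=O(n^{-\alpha})$.

*Moreover,*

$$\mathcal R_n(\omega_a)\asymp n^{-\min(a,\alpha)}\qquad\text{for every }a>0,$$

*and the same holds for $\mathcal R_n^G(\omega_a)$ when $a\ge1/2$. The upper bounds are attained by $\hat\beta_k$ truncated to $[-L,L]$, with $J=n$ and a spline space satisfying (A4) with $K\asymp n^{1/(\ell+2)}$.*

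## 4 | LEAST-SQUARES AND PENALIZED SPLINE ESTIMATORS

The next result extends (2) to dependent errors for the original estimator. It also shows why the last term of (4) is needed.

**Theorem 3.** *Let $\mathcal A$ be the event of Theorem 1.*

*(i) Under (A1)–(A5), the BST estimator satisfies, for $1\le k\le p$,*

$$E\big[1_{\mathcal A}\|\hat\beta_k^{\rm BST}-\beta_k\|^2\big]\le C\Big\{L^2|\Delta|^{2\ell+2}+\frac{\sigma^2}{n|\Delta|^2}+\omega(|\Delta|)\Big\}.$$

*If $Z=0$, this holds without the last term for all $0\le k\le p$.*

*(ii) Suppose that (A4) holds, $K\log(2K)=o(n)$, $\kappa\ge\kappa_0$, and $1\le k\le p$. Let $\tilde\beta_k$ be given by (3) with any nonrandom $\lambda_j\ge0$. For all large $n$, there is a Gaussian model with gauge $\omega$ in which*

$$E\big[1_{\mathcal A}\|\tilde\beta_k-\beta_k\|^2\big]\ge c\,\omega(|\Delta|).$$

For $\omega=\omega_a$, the worst-case risks of the estimators in (ii) are therefore at least $c(\log n)^{-a}$, whereas the balanced estimator attains $n^{-\min(a,\alpha)}$. There is also a gap for $\omega(t)=t$, the gauge associated with exponential covariances. With $K\asymp n^{1/(\ell+2)}$, the lower bound in (ii) is of order $n^{-1/(2\ell+4)}$, compared with $n^{-(\ell+1)/(\ell+2)}$ after balancing.

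## 5 | CONCLUDING REMARKS

Under the design conditions used for independent errors, the slopes of an SVCM retain their rate in the presence of a field satisfying (A5), exactly up to the gauge $|\log t|^{-\alpha}$. The variogram does not have to be modeled or estimated.

The results have several limits. The choice of mesh uses $\ell$, as it does in (2). The lower bounds are worst-case statements whose least favorable designs change with $n$. The exact order of $\mathcal R_n(\omega)$ for irregular gauges beyond the threshold remains open, as does that of $\mathcal R_n^G(\omega_a)$ for $a<1/2$. Finally, although (4) is convex, we do not claim a polynomial-time algorithm when $J=n$. If $\omega(t)=O(t^{2\nu})$ for a known $\nu>0$, Theorem 1 shows that frequencies of order at most $n^{1/(2\nu)}$ suffice.

## SUPPORTING INFORMATION

Throughout, $h=|\Delta|$, and $\Pi$ is the orthogonal projection of $L^2(\Omega)$ onto $S$. For a function $g$, we write $Wg$ for $W\{g(\mathbf U_i)\}_{i=1}^n$. The constants $c,C$ may change from line to line. By (A4), $K\asymp h^{-2}$ and every triangle has area of order $K^{-1}$.

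### S.1 | Preliminary results

We use two published facts. First, under (A4), for $0\le m\le d$ and $g\in W^{m+1,\infty}(\Omega)$,

$$\inf_{s\in S}\|g-s\|_\infty\le Ch^{m+1}\max_{i+j=m+1}\|\partial_1^i\partial_2^jg\|_\infty\tag{S1}$$

(Lai & Schumaker, 1998).

Second, a continuous variogram is a real negative definite function vanishing at zero. It therefore has the Lévy–Khintchine representation

$$\gamma(\mathbf v)=\mathbf v^\top\mathbf A\mathbf v+2\int(1-\cos\xi^\top\mathbf v)\,\mu(d\xi).\tag{S2}$$

Here $\mathbf A\succeq0$, and $\mu$ is a positive measure on $\mathbb R^2\setminus\{0\}$ that integrates $\min(1,|\xi|^2)$ (Berg & Forst, 1975, §18).

**Lemma S1.** *Under (A5), for every $t>0$,*

$$\int\min(1,t^2|\xi|^2)\,\mu(d\xi)\le C\omega(t).\tag{S3}$$

*If $k\ge1$ and $W\in\mathcal W_k$ is determined by $\mathcal D$, then*

$$E(\|WZ\|^2\mid\mathcal D)=\int\|W\mathbf z_\xi\|^2\,\mu(d\xi).\tag{S4}$$

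*Proof.* Average (S2) over $\mathbf v=(x,0)$ and over $\mathbf v=(0,x)$, with $0\le x\le t$. Both averages are at most $\omega(t)$. Adding them and using $1-(\sin y)/y\ge c\min(1,y^2)$ gives (S3).

Let $(w_i)$ be a row of $W$ in an orthonormal basis of $S$. Since $S$ contains the affine functions, $X_{i0}=1$, and $k\ne0$, we have $\sum_iw_i=0$ and $\sum_iw_i\mathbf U_i=0$. Hence

$$E\Big[\Big\{\sum_iw_iZ(\mathbf U_i)\Big\}^2\,\Big|\,\mathcal D\Big]=-\frac12\sum_{i,j}w_iw_j\gamma(\mathbf U_i-\mathbf U_j)=\int\Big|\sum_iw_i\exp(\mathrm i\xi^\top\mathbf U_i)\Big|^2\mu(d\xi).$$

Summing over the rows gives (S4). ∎

### S.2 | Comparison weights

We construct $W^\circ\in\mathcal W_k$, $k\ge1$, for which $\mathcal J(W^\circ)$ is of order $1/n$. It involves the unknown $f$ and $\Sigma$, but it is used only to bound the minimum of (4).

Let $d_*=(d+1)(d+2)/2$. For each triangle $\tau$, let $\psi_\tau$ be the $d_*$-vector of an $L^2(\tau)$-orthonormal basis of the polynomials of degree at most $d$, extended by zero. Mapping $\tau$ affinely to a fixed triangle shows that $|\psi_\tau|^2\le CK$.

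Let $n_\tau$ be the number of locations in $\tau$. The vectors $\tilde{\mathbf X}_i=\{f(\mathbf U_i)\Sigma(\mathbf U_i)\}^{-1}\mathbf X_i$ are bounded. Define

$$G_\tau=\frac1n\sum_i\tilde{\mathbf X}_i\mathbf X_i^\top\otimes(\psi_\tau\psi_\tau^\top)(\mathbf U_i),\qquad F_\tau=\frac1n\sum_i\mathbf X_i\mathbf X_i^\top\otimes(\psi_\tau\psi_\tau^\top)(\mathbf U_i).$$

Then $EG_\tau=I$ and $EF_\tau\succeq\kappa^{-2}I$. These matrices have fixed size. Each entry is an average of i.i.d. variables whose absolute values and second moments are at most $CK$. In particular,

$$E\|G_\tau-I\|^2\le CK/n.\tag{S5}$$

For a large constant $C_1$, put $\mathcal A_0=\{\max_\tau n_\tau\le C_1n/K\}$ and

$$\mathcal A=\mathcal A_0\cap\{\|G_\tau-I\|\le\tfrac12\ \text{ and }\ F_\tau\succeq\tfrac12\kappa^{-2}I\ \text{ for all }\tau\}.$$

Apply Bernstein's inequality to the counts and to the matrix entries. A union bound then gives $P(\mathcal A^c)\le CK\exp(-cn/K)$. On $\mathcal A$, the bound on $F_\tau$ gives

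$$|\mathbb X\mathbf s|^2\ge cn\sum_j\|s_j\|^2,\qquad\mathbf s\in S^{p+1}.\tag{S6}$$

Put $R_\tau\mathbf y=n^{-1}\sum_i\tilde{\mathbf X}_i\otimes\psi_\tau(\mathbf U_i)\,y_i$. By the Cauchy–Schwarz inequality, on $\mathcal A_0$,

$$|R_\tau\mathbf y|^2\le\frac Cn\sum_{\mathbf U_i\in\tau}|y_i|^2.\tag{S7}$$

Let $P_k$ extract the block of $d_*$ coordinates belonging to covariate $k$. On $\mathcal A$, define

$$W^\circ\mathbf y=\Pi\sum_\tau\psi_\tau^\top P_kG_\tau^{-1}R_\tau\mathbf y.$$

Suppose that the components of $\mathbf s$ are piecewise polynomials of degree at most $d$, not necessarily continuous, with coefficient vector $\theta_\tau$ on $\tau$. Then $R_\tau\mathbb X\mathbf s=G_\tau\theta_\tau$, so $W^\circ\mathbb X\mathbf s=\Pi s_k$. It follows that $W^\circ\in\mathcal W_k$, and that $W^\circ g=0$ whenever $g$ is constant on each triangle. By (S7) and $\dim S\le d_*K$,

$$\|W^\circ\|^2\le C/n,\qquad\|W^\circ\|_F^2\le CK/n.\tag{S8}$$

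**Lemma S2.** *If $g_1,g_2,\dots$ are nonrandom measurable complex functions with $|g_j|\le1$, then*

$$E\Big[1_{\mathcal A}\sup_{j\ge1}\frac{\|W^\circ g_j\|^2}{K+\log j}\Big]\le\frac Cn.$$

*Proof.* It suffices to treat real functions. Stack the $\psi_\tau$ into a vector $\psi$ of length $d_*K$, and put

$$T_j=\frac1n\sum_i\tilde X_{ik}\,\psi(\mathbf U_i)\,g_j(\mathbf U_i).$$

On $\mathcal A$, we have $\|G_\tau^{-1}-I\|\le2\|G_\tau-I\|$, and (S7) gives $|R_\tau g_j|^2\le C/K$. Hence

$$\|W^\circ g_j\|^2\le2|T_j|^2+\frac CK\sum_\tau\|G_\tau-I\|^2.$$

The last term does not depend on $j$, and by (S5) its expectation is at most $CK/n$.

Because $X_{i0}=1$, the vector $E(\mathbf X_i\mid\mathbf U_i)$ is column $0$ of $\Sigma(\mathbf U_i)$. Thus $E(\tilde X_{ik}\mid\mathbf U_i)=0$ for $k\ge1$. Condition on the locations, and suppose that $\mathcal A_0$ holds. This event depends only on the locations, so the $\tilde X_{ik}$ are conditionally independent, centered, and bounded. For a unit vector $\mathbf a$ with blocks $\mathbf a_\tau$,

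$$\sum_i\{\mathbf a^\top\psi(\mathbf U_i)\}^2\le CK\sum_\tau n_\tau|\mathbf a_\tau|^2\le Cn.$$

Hoeffding's inequality therefore bounds the conditional probability of $\mathbf a^\top T_j>x$ by $\exp(-cnx^2)$ for $x>0$.

The unit sphere has a $1/2$-net with at most $5^{d_*K}$ points, and $|T_j|$ is at most twice the maximum of $\mathbf a^\top T_j$ over this net. Consequently, for $t\ge0$,

$$P\{n|T_j|^2>C(K+t)\mid\mathbf U_1,\dots,\mathbf U_n\}\le e^{-t}\quad\text{on }\mathcal A_0.$$

Take $t=x+2\log j$ and sum over $j$. The conditional probability that $\sup_jn|T_j|^2/(K+\log j)$ exceeds $C(2+x)$ is then at most $2e^{-x}$. Integrating over $x\ge0$ and using $\mathcal A\subset\mathcal A_0$ completes the proof. ∎

**Lemma S3.** $E[1_{\mathcal A}\mathcal J(W^\circ)]\le C/n$, *uniformly in $J$.*

*Proof.* Let $B=1+\sup_{\mathbf u\in\Omega}|\mathbf u|$. For $z\in\mathbb Z^2$ and a multi-index $m=(m_1,m_2)$ of order $|m|=m_1+m_2$, put

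$$g_{m,z}(\mathbf u)=\mathbf u^m\exp(\mathrm iz^\top\mathbf u),\qquad\chi_z=\min\{1,(1+|z|)h\}.$$

On each triangle, $g_{m,z}$ differs from its value at the centroid by at most

$$B^{|m|}\min\{2,(|m|+|z|)h\}\le2(2B)^{|m|}\chi_z.$$

Subtracting these centroid values does not change $W^\circ g_{m,z}$. Enumerate $\mathbb Z^2$ by increasing norm, so that the index of $z$ is at most $(2|z|+1)^2$. For each $m$, Lemma S2 then shows that

$$V_m=1_{\mathcal A}\sup_{z\in\mathbb Z^2}\frac{\|W^\circ g_{m,z}\|}{\chi_z\{K+\log(2+|z|)\}^{1/2}}$$

satisfies $(EV_m^2)^{1/2}\le C(2B)^{|m|}n^{-1/2}$. By Minkowski's inequality, $V=\sum_mV_m/m!$ has $EV^2\le C/n$.

For $\xi=z+\eta$, expand

$$\exp(\mathrm i\xi^\top\mathbf u)=\sum_m\frac{(\mathrm i\eta)^m}{m!}\,g_{m,z}(\mathbf u).$$

If $|\xi|>1$, obtain $z$ by rounding the coordinates of $\xi$ toward zero. Then $|\eta^m|\le1$, $|z|\le|\xi|$, and $\chi_z\le2\min(1,|\xi|h)$.

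If $|\xi|\le1$, take $z=0$. The term with $m=0$ is annihilated by $W^\circ$. The other terms have $|\eta^m|\le|\xi|$, and $|\xi|\chi_0\le\min(1,|\xi|h)$.

In both cases, $\|W^\circ\mathbf z_\xi\|^2\le4V^2q(\xi)$ on $\mathcal A$. Combining this with (S8) proves the lemma. ∎

### S.3 | Proof of Theorem 1

Write $\widehat{\mathcal J}=\mathcal J(\widehat W)$. By minimality and Lemma S3,

$$E[1_{\mathcal A}\widehat{\mathcal J}]\le C/n.\tag{S9}$$

By (S1), choose $\mathbf s\in S^{p+1}$ with $\max_j\|\beta_j-s_j\|_\infty\le CLh^{\ell+1}$. On $\mathcal A$,

$$\hat\beta_k-\beta_k=(s_k-\beta_k)+\widehat W\mathbb X(\boldsymbol\beta-\mathbf s)+\widehat W\mathbf e+\widehat WZ.\tag{S10}$$

The squared norms of the first two terms are at most $CL^2h^{2\ell+2}$ and $Cn\widehat{\mathcal J}L^2h^{2\ell+2}$, respectively. For the third term,

$$E(\|\widehat W\mathbf e\|^2\mid\mathcal D)\le\sigma^2\|\widehat W\|_F^2\le\sigma^2K\widehat{\mathcal J}.$$

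It remains to bound the fourth term. For $0<|\xi|\le2^J$, we have $\|\widehat W\mathbf z_\xi\|^2\le\widehat{\mathcal J}q(\xi)$ and

$$q(\xi)\le(K+2)\min(1,|\xi|^2h^2)+\sum_{j=1}^J1(|\xi|\ge2^j).$$

For $|\xi|>2^J$, we use $\|\widehat W\mathbf z_\xi\|^2\le n\|\widehat W\|^2\le n\widehat{\mathcal J}$. By (S3), $\mu\{|\xi|\ge2^j\}\le C\omega(2^{-j})$. Thus Lemma S1 gives

$$E(\|\widehat WZ\|^2\mid\mathcal D)\le C\widehat{\mathcal J}\Big\{K\omega(h)+\sum_{j=1}^J\omega(2^{-j})+n\omega(2^{-J})\Big\}\le Cn\widehat{\mathcal J}D_n.$$

Taking expectations and applying (S9) proves (5). Since $\hat\beta_k-\hat\beta_k^{\,0}=\widehat WZ$, it also proves (6). ∎

### S.4 | Proof of Theorem 2

After rescaling the responses, we may assume that $\sigma=1$. In all the models below, the $e_i$ are independent $N(0,1)$ variables and $\beta_j=0$ for $j\ne k$. The covariates with indices other than $0$ and $k$ are independent random signs. They carry no information and are omitted from the notation.

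First take $Z=0$, let $\mathbf U$ be uniform, and let $X_k$ be an independent random sign. Then $X_kY=\beta_k(\mathbf U)+N(0,1)$ is an ordinary bivariate regression with smoothness $\ell+1$. Its minimax squared $L^2$ risk is at least $cn^{-\alpha}$ (Stone, 1982). We now obtain the terms involving $\omega$.

**Step 1: Designs with pairwise independent phases.** Choose $\rho>0$ such that $\Omega$ contains an axis-parallel square of side $\rho$. Let

$$f(\mathbf u)=\frac{1_\Omega(\mathbf u)}{\rho^2\,\#\{z\in\mathbb Z^2:\mathbf u+\rho z\in\Omega\}}.$$

This function is bounded above and below on $\Omega$, and $\sum_zf(\mathbf u+\rho z)=\rho^{-2}$. It is therefore a density under which $\mathbf U$ modulo $\rho\mathbb Z^2$ is uniform.

For $j=1,\dots,N$, put $\xi_j=(2\pi/\rho)(j,1)^\top$ and $H_j(\mathbf u)=\xi_j^\top\mathbf u\bmod2\pi$. When $j\ne j'$, the vectors $(j,1)$ and $(j',1)$ are linearly independent. All nonconstant Fourier coefficients of the law of $(H_j(\mathbf U),H_{j'}(\mathbf U))$ therefore vanish. Hence the angles $H_j(\mathbf U)$ are uniform and pairwise independent.

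In design $j$, set $X_k=\cos H_j(\mathbf U)+\cos H'$, where $H'$ is an independent uniform angle. Then $|X_k|\le2$. The block of $\Sigma(\mathbf u)$ indexed by $\{0,k\}$ has determinant $1/2$ and trace at most $5/2$, so $\Sigma(\mathbf u)\succeq I/5$. Thus (A1) and (A2) hold once $\kappa_0$ is large enough.

For $\vartheta=(b,\zeta_1,\zeta_2)$, let $P_{j,\vartheta}$ be the law of $n$ i.i.d. copies of $(\mathbf U,X_k,Y)$ in design $j$, with

$$Y=bX_k+\zeta_1\cos H_j(\mathbf U)+\zeta_2\sin H_j(\mathbf U)+e.$$

Put $\bar P_\vartheta=N^{-1}\sum_jP_{j,\vartheta}$. Let $Q_\vartheta$ be the law obtained when $H_j(\mathbf U)$ is replaced, in both $X_k$ and $Y$, by an independent uniform angle $H$ drawn afresh for each observation.

**Step 2: The frequency cannot be detected.** We show that there is an absolute integer $C_0$ such that, for $N=2^{C_0n}$,

$$\mathrm{TV}(\bar P_\vartheta,Q_\vartheta)\le1/20\quad\text{for all }\vartheta\in[-1,1]^3.\tag{S11}$$

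Given $H=t$, the pair $w=(x,y)$ has density

$$g(w\mid t)=\frac{1(|x-\cos t|<1)}{\pi\sqrt{1-(x-\cos t)^2}}\ \varphi(y-bx-\zeta_1\cos t-\zeta_2\sin t),$$

where $\varphi$ is the standard normal density. Let $\bar g(w)$ be its average over $t$, and let $g_0(w)=\frac18\,1(|x|\le2)e^{-|y|}$, which is a probability density.

The function $(1-x^2)^{-3/4}$ is integrable on $(-1,1)$, and the shift in $\varphi$ is at most $4$ in absolute value. Hence $\int g(w\mid t)^{3/2}g_0(w)^{-1/2}dw\le C_2^2$ for an absolute constant $C_2$. Also $\int(g_0\bar g)^{1/2}\le1$. Under the joint law of $(H,w)$, the Cauchy–Schwarz inequality gives

$$E\Big\{\frac{g(w\mid H)}{\bar g(w)}\Big\}^{1/4}\le\Big[E\Big\{\frac{g(w\mid H)}{g_0(w)}\Big\}^{1/2}\,E\Big\{\frac{g_0(w)}{\bar g(w)}\Big\}^{1/2}\Big]^{1/2}\le C_2.$$

The likelihood ratios

$$\Lambda_j=\frac{dP_{j,\vartheta}}{dQ_\vartheta}=\prod_{i=1}^n\frac{g\{w_i\mid H_j(\mathbf U_i)\}}{\bar g(w_i)}$$

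thus satisfy $E_{Q_\vartheta}\Lambda_j^{5/4}=E_{P_{j,\vartheta}}\Lambda_j^{1/4}\le C_2^n$.

Under $Q_\vartheta$, the locations are independent of $(w_1,\dots,w_n)$. By Step 1, given the $w_i$, the $\Lambda_j$ are pairwise independent with mean one. Split $\Lambda_j=\Lambda_j1(\Lambda_j\le T)+\Lambda_j1(\Lambda_j>T)$. The first part has conditional variance at most $T$, and the second has expectation at most $C_2^nT^{-1/4}$. Therefore

$$E_{Q_\vartheta}\Big|\frac1N\sum_j\Lambda_j-1\Big|\le(T/N)^{1/2}+2C_2^nT^{-1/4}.$$

Taking $T=N^{1/2}$ and $C_0$ large proves (S11).

**Step 3: Admissible fields.** For a constant $C$ depending only on $\Omega$, we have $|\xi_j|\le2^{Cn}$ for all $j\le N$. Put $t_n=2^{-Cn}$, and suppose that $4\delta^2\le\omega(t_n)$. Let $(\zeta_1,\zeta_2)$ be independent of the design and of $\mathbf e$, with mean zero and covariance $v_0I$, where $v_0\le\delta^2$. The field

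$$Z(\mathbf u)=\zeta_1\cos\xi_j^\top\mathbf u+\zeta_2\sin\xi_j^\top\mathbf u$$

is centered and second-order stationary. By the two defining properties of a gauge,

$$\gamma(\mathbf v)=2v_0(1-\cos\xi_j^\top\mathbf v)\le\omega(t_n)\min(1,|\mathbf v|^2/t_n^2)\le\omega(|\mathbf v|).\tag{S12}$$

For $|b|\le L$, let $M_b=E_\zeta\bar P_{(b,\zeta_1,\zeta_2)}$. This law is an average over $j$ of admissible models with $\beta_k\equiv b$. Every estimator satisfies $\|\tilde\beta_k\|^2+\|\tilde\beta_k-b\|^2\ge|\Omega|b^2/2$. Its maximum risk over these models is therefore at least

$$\frac{|\Omega|b^2}{4}\int\min(dM_0,dM_b).\tag{S13}$$

**Step 4: The bound for $\mathcal R_n$.** Take $\delta^2=\min\{\omega(t_n)/4,L^2,1\}$ and $b=\delta$. Let $(\zeta_1,\zeta_2)$ be uniform on the four points $(\pm\delta,0)$ and $(0,\pm\delta)$.

Under $Q_{(0,\delta,0)}$, we have $Y=\delta\cos H+e$. Under $Q_{(\delta,-\delta,0)}$, we have $Y=\delta\cos H'+e$. In both cases $X_k=\cos H+\cos H'$, so exchanging $H$ and $H'$ shows that the two laws are equal. By (S11),

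$$\mathrm{TV}(\bar P_{(0,\delta,0)},\bar P_{(\delta,-\delta,0)})\le1/10.$$

Since $M_0\ge\frac14\bar P_{(0,\delta,0)}$ and $M_\delta\ge\frac14\bar P_{(\delta,-\delta,0)}$, the integral in (S13) is at least $9/40$. Hence $\mathcal R_n(\omega)\ge c\min\{\omega(t_n),1\}$.

**Step 5: The bound for $\mathcal R_n^G$.** Take $\delta^2=\min\{\omega(t_n)/4,L^2,n^{-1/2}/80\}$ and $(\zeta_1,\zeta_2)\sim N(0,\delta^2I)$, so that $Z$ is stationary Gaussian. Let $b\in\{0,\delta/10\}$. Under $Q_\vartheta$,

$$Y=(b+\zeta_1/2)X_k+D+e,\qquad D=\tfrac12\zeta_1(\cos H-\cos H')+\zeta_2\sin H.$$

The symmetries $H\leftrightarrow H'$ and $H\mapsto-H$ give $E(D\mid X_k)=0$. Moreover, $|D|\le\bar\zeta:=|\zeta_1|+|\zeta_2|$.

Let $Q'_\theta$ be the law of the sample with the same distribution of $(\mathbf U,X_k)$ as under $Q_\vartheta$, but with $Y=\theta X_k+e$. Let $D'$ be a conditionally independent copy of $D$ given $X_k$. The conditional $\chi^2$ divergence of $D+e$ from $e$ is

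$$E\{\exp(DD')\mid X_k\}-1.$$

For $\bar\zeta\le1$, this is at most $\bar\zeta^4$, because $e^x\le1+x+x^2$ on $[-1,1]$. The Kullback–Leibler divergence of $Q_\vartheta$ from $Q'_{b+\zeta_1/2}$ is then at most $n\bar\zeta^4$. Pinsker's inequality and (S11) give

$$\mathrm{TV}(\bar P_\vartheta,Q'_{b+\zeta_1/2})\le1/20+\sqrt n\,\bar\zeta^2.$$

This also holds trivially when $\bar\zeta>1$. Since $E\bar\zeta^2\le4\delta^2$, averaging shows that $M_b$ is within total variation $1/10$ of the mixture of $Q'_\theta$ over $\theta\sim N(b,\delta^2/4)$.

The two normal mixing laws, for $b=0$ and $b=\delta/10$, are within total variation $1/10$ of each other. Hence $\mathrm{TV}(M_0,M_{\delta/10})\le3/10$, and (S13) gives $\mathcal R_n^G(\omega)\ge c\min\{\omega(t_n),n^{-1/2}\}$. ∎

### S.5 | Proof of Corollary 1

Uniform refinement of a fixed triangulation gives meshes satisfying (A4) with $K\asymp n^{1/(\ell+2)}$. Truncation to $[-L,L]$ does not increase the loss, and it bounds the loss on $\mathcal A^c$ by $4L^2|\Omega|$. With $J=n$, the last term of $D_n$ is at most its second term. Theorem 1 therefore yields, for each fixed gauge,

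$$\mathcal R_n(\omega)=O\Big\{n^{-\alpha}+\frac1n\sum_{j=1}^n\omega(2^{-j})\Big\}.\tag{S14}$$

Since $\alpha<1$, statement 1 implies statement 2. Statement 2 implies statement 3 because $\mathcal R_n^G\le\mathcal R_n$. If statement 3 holds, Theorem 2 and $\alpha>1/2$ force $\omega(2^{-Cn})=O(n^{-\alpha})$. Monotonicity of $\omega$ then gives statement 1.

For $\omega_a$, the average in (S14) is $O(n^{-a})$ if $a<1$ and $O(n^{-1}\log n)$ if $a\ge1$. Also $\omega_a(2^{-Cn})\asymp n^{-a}$. The stated orders follow from (S14) and Theorem 2. ∎

### S.6 | Proof of Theorem 3

**(i)** By (S6), on $\mathcal A$ we have $\|W^{\rm LS}\|^2\le C/n$, and hence $\|W^{\rm LS}\|_F^2\le CK/n$. Apply (S10) with $W^{\rm LS}$ in place of $\widehat W$. For every $0\le k\le p$, the first three terms contribute at most $C(L^2h^{2\ell+2}+\sigma^2K/n)$.

If $k\ge1$, then $W^{\rm LS}s=0$ for all $s\in S$. Approximate the real and imaginary parts of $\exp(\mathrm i\xi^\top\mathbf u)$ either by zero or by (S1) with $m=0$. This gives $\|W^{\rm LS}\mathbf z_\xi\|^2\le C\min(1,|\xi|^2h^2)$. By Lemma S1, the fourth term contributes at most $C\omega(h)$.

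**(ii)** Put $R=A_0/h$, where the constant $A_0\ge1$ is chosen below. Let $\mathbf U$ be uniform on $\Omega$, let $X_k=\cos(RU_1)+\cos H'$, and let the other nonconstant covariates be independent signs. As in Step 1 above, (A1) and (A2) hold with constants that do not depend on $A_0$. Take $\boldsymbol\beta=0$ and

$$Z(\mathbf u)=\zeta_1\cos(Ru_1)+\zeta_2\sin(Ru_1),\qquad(\zeta_1,\zeta_2)\sim N(0,\delta^2I),$$

where $4\delta^2=\omega(1/R)\ge\omega(h)/A_0^2$. With independent normal $e_i$, the calculation in (S12) shows that this is an admissible Gaussian model.

Let $\hat{\mathbf s}$ minimize (3) for the responses $y_i=\cos(RU_{i1})$. The fit is linear in the responses, and $\zeta_1,\zeta_2,\mathbf e$ are independent and centered. Hence, on $\mathcal A$,

$$E(\|\tilde\beta_k\|^2\mid\mathcal D)\ge\delta^2\|\hat s_k\|^2.\tag{S15}$$

Write $\hat{\mathbf s}=\Gamma^{-1}\mathbf b$. Here $\mathbf b=n^{-1}\mathbb X^*\mathbf y$, and $\Gamma$ is the self-adjoint operator on $S^{p+1}$ defined by

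$$\langle\Gamma\mathbf s,\mathbf s\rangle=\frac1n\Big\{|\mathbb X\mathbf s|^2+\sum_j\lambda_j\mathcal E(s_j)\Big\}.$$

By (S6), $\|\Gamma^{-1}\|\le C$ on $\mathcal A$. Expansion in an orthonormal basis gives $E\|\mathbf b-E\mathbf b\|^2\le CK/n$. The components of $E\mathbf b$ vanish, except for

$$(E\mathbf b)_0=\frac{\Pi\cos(Ru_1)}{|\Omega|},\qquad(E\mathbf b)_k=\frac{1+\Pi\cos(2Ru_1)}{2|\Omega|}.$$

For a polynomial $g$ of degree at most $d$ on $\tau$, affine scaling and (A4) give $\|g\|_{\infty,\tau}+h\|\nabla g\|_{\infty,\tau}\le Ch^{-1}\|g\|_{L^2(\tau)}$. Integration by parts then yields

$$\Big|\int_\tau g\cos(Ru_1)\,d\mathbf u\Big|\le\frac1R\Big(\int_{\partial\tau}|g|+\int_\tau|\partial_1g|\Big)\le\frac CR\|g\|_{L^2(\tau)}.$$

Summing over the triangles shows that $\|\Pi\cos(Ru_1)\|\le C\sqrt K/R\le C/A_0$. The same bound holds with $2R$ in place of $R$.

Let $\mathbf 1_k\in S^{p+1}$ have component $k$ equal to one and all other components zero. We have shown that

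$$\big\|\mathbf b-(2|\Omega|)^{-1}\mathbf 1_k\big\|\le C/A_0+o_P(1).$$

Constants are not penalized, so $\langle\Gamma\mathbf 1_k,\mathbf 1_k\rangle=n^{-1}\sum_iX_{ik}^2\le4$. The Cauchy–Schwarz inequality gives $\langle\Gamma^{-1}\mathbf 1_k,\mathbf 1_k\rangle\ge|\Omega|^2/4$. Therefore, on $\mathcal A$,

$$\int_\Omega\hat s_k=\langle\Gamma^{-1}\mathbf b,\mathbf 1_k\rangle\ge|\Omega|/8-C/A_0-o_P(1).$$

Choose $A_0$ so that $C/A_0\le|\Omega|/32$. Since $K\log(2K)=o(n)$, with probability tending to one the event $\mathcal A$ holds and $\int_\Omega\hat s_k\ge|\Omega|/16$. In that case $\|\hat s_k\|^2\ge|\Omega|/256$. Taking expectations in (S15) proves (ii). ∎
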